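# Connectedness of feasible sets and the limits of Rockafellar's second-order constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's second-order constraint qualification makes the optimal value of a $C^2$ nonlinear program Lipschitz in the right-hand side, under a boundedness assumption, even when the constraint gradients vanish. We show that it controls exactly one homotopy invariant of the feasible set. Near a qualified point, any two points of a slightly perturbed feasible set are joined by a feasible path whose length is at most a fixed multiple of their distance. If the feasible sets are uniformly bounded and every feasible point is qualified, the number of components is therefore locally constant, and mountain pass values are Hölder continuous. Conversely, any two finite complexes with the same number of components occur, up to homotopy, in one such family with two inequalities. The conclusion about the optimal value cannot be improved either: every Lipschitz function on a cube is the optimal value function of a qualified program with $C^2$ data and equality constraints.

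*Key words:* Constraint qualifications, marginal values, second-order conditions, quadratic maps, stability of feasible sets.

## 1. Introduction

Given functions $f_0,\dots,f_m$ of class $C^2$ on $\mathbb R^n$ and a vector $u\in\mathbb R^m$, put
$$F(u)=\{x : f_i(x)+u_i\le0\ \ (1\le i\le s),\quad f_i(x)+u_i=0\ \ (s<i\le m)\},$$
and let $p(u)$ be the infimum of $f_0$ over $F(u)$. Write $F(U)$ for the union of the sets $F(u)$ with $u\in U$. The program is *inf-bounded* if for every $u$ and $\alpha$ there is a neighborhood $U$ of $u$ such that $F(U)\cap\{f_0\le\alpha\}$ is bounded.

Let $\bar x\in F(\bar u)$, and let $I$ be the set of active indices, equalities included. A *singular multiplier* is a vector $(y_i)_{i\in I}$ with
$$\sum_{i\in I}y_i\nabla f_i(\bar x)=0,\qquad y_i\ge0\ \text{ for } i\le s. \tag{1.1}$$
The Mangasarian–Fromovitz condition says that the only singular multiplier is $0$. Rockafellar [12] weakened it by means of the collection $\mathcal M$ of all limits of subspaces
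$$M^k=\{w:\nabla f_i(x^k)\cdot w=0\ \text{ for } i\in I\},\qquad x^k\to\bar x. \tag{1.2}$$
His condition, written $K_0^2(\bar u,\bar x)=\{0\}$ in [12], is the following.

**(CQ)** *If $y\ne0$ is a singular multiplier and $M\in\mathcal M$, then $\sum_{i\in I} y_i\nabla^2f_i(\bar x)$ is not positive semidefinite on $M$.*

**Theorem 1** (Rockafellar [12, Corollary to Theorem 6]). *If the program is inf-bounded, $p(\bar u)<\infty$, and (CQ) holds at every optimal solution for $\bar u$, then $p$ is Lipschitz near $\bar u$.*

This extends a theorem of Gauvin [8], who assumed the Mangasarian–Fromovitz condition. That condition is known to give much more. By Guddat, Jongen and Rückmann [9], a compact feasible set on which it holds keeps its homeomorphism type under small perturbations. For equality constraints it also makes $p$ locally a minimum of uniformly $C^2$ functions. We ask how much of this survives under (CQ).

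Theorem 1 concerns the choice of one feasible point. We show that stability extends to feasible paths and stops there.

- Near a point satisfying (CQ), distance measured inside $F(u)$ is comparable to Euclidean distance, uniformly in $u$ (Theorem 3).
- If the feasible sets are uniformly bounded and (CQ) holds on all of $F(\bar u)$, the number of components is stable and minimax values over paths are Hölder continuous (Theorem 4).
- No other homotopy invariant is preserved (Theorem 5), and minimax values over discs can jump.
- The function $p$ itself can be any Lipschitz function on a cube (Theorem 6).

Sections 2 and 3 reduce the positive results to a statement about quadratic maps and prove it.

Later work on degenerate constraints includes square-root distance estimates and sensitivity bounds for the optimal value [2, 3, 5]. The distance estimate in Theorem 3(b) is of this known type. We know of no earlier connectedness theorem under (CQ). The closest results count negative eigenvalues. For one function, Morse theory shows that connectedness persists in the absence of critical points of index or coindex at most one, a principle that Atiyah [4] applied to moment maps. For quadratic systems, Agrachev and Lerario [1] compute homology from the inertia of all linear combinations of the forms. Condition (CQ) assumes no nondegeneracy and no symplectic structure, and it allows Hessians with only two negative eigenvalues, however many constraints there are.

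Two devices in our proof are borrowed. The space of components of fibers is used in symplectic convexity theory [10], and the repeated filling of gaps follows an argument of Semmes given in the appendix of [7].

The illustration following Theorem 6 in [12] has a circular cone in $\mathbb R^3$ as its feasible set, and this cone can be perturbed into a hyperboloid of two sheets. That does not contradict our results, because (CQ) in fact fails there. See the last example in Section 5.

## 2. Reduction to equations and quadratic models

Assume (CQ) at $\bar x\in F(\bar u)$. For each active inequality introduce a slack vector $v_i\in\mathbb R^{m+1}$ and put $\phi_i(x,v)=f_i(x)+|v_i|^2$. For each equality put $\phi_i=f_i$. This defines a $C^2$ map $\phi:\mathbb R^N\to\mathbb R^d$, where $d=|I|$. Let $\bar z=(\bar x,0)$.

**Proposition 1.** *There is $c>0$ such that, for every $z$ near $\bar z$ and every unit vector $y\in\mathbb R^d$, either $|D\phi(z)^Ty|\ge c$ or*
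$$y\cdot D^2\phi(z)[w,w]\le-c\quad\text{for some unit } w\in\ker D\phi(z). \tag{2.1}$$

**Proof.** Otherwise there are $z^k=(x^k,v^k)\to\bar z$ and unit vectors $y^k\to y$ for which both alternatives fail with $c=1/k$. We may assume that $\ker D\phi(z^k)\to\tilde M$ and that the subspaces (1.2) converge to some $M\in\mathcal M$. Then $D\phi(\bar z)^Ty=0$, and $y\cdot D^2\phi(\bar z)$ is positive semidefinite on $\tilde M$.

Since $\tilde M$ has codimension at most $m$, it meets each slack space nontrivially. Hence $y_i\ge0$ for every active inequality, and $y$ is a singular multiplier. But $\tilde M\supset M\times\{0\}$, contrary to (CQ). ∎

Call a polynomial map $g$ of degree at most two between Euclidean spaces a *saddle map* if there is $c>0$ such that (2.1) holds for $g$ at every point and for every unit $y$. The target may have dimension zero. A point is *regular* if the derivative there is onto.

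**Proposition 2.** *Put $\kappa=3/c$. If $g$ is a saddle map, then for all points $z,a$ of the source and $b$ of the target there is $z'$ with*
$$g(z')=b,\qquad |z'-a|^2\le|z-a|^2+\kappa|g(z)-b|. \tag{2.2}$$
*The same holds for $g=\phi$ when $z,a$ are near $\bar z$ and $b$ is near $\phi(\bar z)$.*

**Proof.** Let $z'$ minimize $|\cdot-a|^2+\kappa|g(\cdot)-b|$. Comparison with $z$ gives the inequality in (2.2). Suppose $g(z')\ne b$, and let $y$ be the unit vector in the direction of $g(z')-b$. The minimized function is $C^2$ near $z'$. Therefore
$$|Dg(z')^Ty|=2|z'-a|/\kappa,\qquad y\cdot D^2g(z')[w,w]\ge-2/\kappa>-c$$
for every unit $w\in\ker Dg(z')$. This is impossible for a saddle map. For $\phi$, the point $z'$ is near $\bar z$ and $|z'-a|\le1$, so both alternatives of Proposition 1 fail. ∎

In particular, saddle maps are open and onto. We now show that they arise under every magnification. We need two situations:

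- **(A)** $g=\phi$ and $z^k\to\bar z$.
- **(B)** $g:\mathbb R^N\to\mathbb R^d$ is a saddle map and $z^k$ is any sequence, bounded or not.

**Proposition 3.** *In either situation let $t_k>0$ and $t_k\to0$. Along a subsequence there are orthogonal maps $O_k$ and invertible linear maps $A_k$ such that*
$$g_k(w)=A_k\,[\,g(z^k+t_kO_kw)-g(z^k)\,]$$
*converges in $C^2$ on bounded sets to a map*
$$G(w)=(w',h(w',w'')),\qquad w=(w',w'')\in\mathbb R^r\times\mathbb R^{N-r}. \tag{2.3}$$
*Here $h$ is a polynomial map, and each $h(w',\cdot)$ is a saddle map into $\mathbb R^{d-r}$ with the same constant $c$. If $\|Dg(z^k)\|$ is bounded away from zero, then $r\ge1$.*

**Proof.** Take singular value decompositions $Dg(z^k)=O_k'\Sigma_kO_k^T$, with singular values $\sigma_1^k\ge\sigma_2^k\ge\cdots$. Pass to a subsequence along which $O_k$ and $O_k'$ converge and each ratio $\sigma_i^k/t_k$ converges in $[0,\infty]$. Let $r$ be the number of infinite limits. The last assertion is then clear.

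Let $A_k$ apply $O_k'^{\,T}$ and then divide the $i$th coordinate by $t_k\sigma_i^k$ if $i\le r$, and by $t_k^2$ if $i>r$. The first $r$ coordinates of $g_k$ converge to $w'$, because their second derivatives are $O(t_k/\sigma_i^k)$. The remaining coordinates, which we call $h_k$, vanish at $0$ and have convergent first derivatives there. Their second derivatives are the last $d-r$ coordinates of
$$O_k'^{\,T}D^2g(z^k+t_kO_kw)[O_k\,\cdot\,,O_k\,\cdot\,],$$
which converge to a constant uniformly on bounded sets. This proves (2.3), with $h$ of degree at most two.

Fix $w$ and a unit vector $y\in\mathbb R^{d-r}$, and put $y^k=O_k'(0,y)$. Then $Dg(z^k+t_kO_kw)^Ty^k=O(t_k)$. In both situations, (2.1) therefore supplies, for large $k$, a unit vector $\xi^k\in\ker Dg_k(w)$ with $y\cdot D^2h_k(w)[\xi^k,\xi^k]\le-c$. A cluster point $\xi$ lies in $\ker DG(w)$. Thus $\xi=(0,\xi'')$, where $\xi''\in\ker D_{w''}h(w)$ and $y\cdot D^2h[\xi,\xi]\le-c$. ∎

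We use the following standard facts about semialgebraic sets [6]. They have finitely many components. The points near which such a set is a $C^1$ submanifold are dense in it. Taking the closure preserves dimension, and a closed semialgebraic set of codimension at least two does not disconnect $\mathbb R^N$.

**Proposition 4.** *The regular points are dense in every fiber of a saddle map.*

**Proof.** Let $X=g^{-1}(b)$. It suffices to consider a point $z$ near which $X$ is a $C^1$ submanifold, with tangent space $T$. Let $q$ be the quadratic part of $g$, let $E=\ker Dg(z)$, and let $P$ be the orthogonal projection onto $Y=(\operatorname{range}Dg(z))^\perp$. Proposition 3, with $z^k=z$ and $w'=0$, shows that $Pq:E\to Y$ is a saddle map.

We claim that its zero set is $T$. If $w\in T$, there are points $z+t_kw^k\in X$ with $t_k\downarrow0$ and $w^k\to w$. Then $Dg(z)w^k+t_kq(w^k)=0$, which gives $w\in E$ and $Pq(w)=0$. Conversely, let $w\in E$ and $Pq(w)=0$. Choose $\xi$ with $Dg(z)\xi=-q(w)$. Then
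$$g(z+tw+t^2\xi)=b+O(t^3).$$
By (2.2), the point $z+tw+t^2\xi$ is within $O(t^{3/2})$ of $X$. Hence $w\in T$.

Suppose $e\in E$ is a unit vector orthogonal to $T$. Apply (2.2) to $Pq$ at the point $e$, with $a=\lambda e$ and target value $0$. This yields
$$\lambda^2\le(\lambda-1)^2+\kappa|Pq(e)|,$$
which is false for large $\lambda$. Thus $T=E$, so $Pq$ vanishes on $E$. Since saddle maps are onto, $Y=\{0\}$. ∎

## 3. Connectedness of the quadratic models

**Theorem 2.** *Every fiber of a saddle map is connected.*

The proof is by induction on the dimension of the target. It needs a way to carry connectedness from the limit (2.3) back to the original map.

For two points $z,\tilde z$ at distance $t$, let $S(z,\tilde z)$ be the inverse image under $g$ of the segment $[g(z),g(\tilde z)]$. An *$L$-bridge* from $z$ to $\tilde z$ is a curve made of finitely many pieces of two kinds:

- arcs lying in $S(z,\tilde z)$, of total length at most $Lt$;
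- line segments with endpoints in $S(z,\tilde z)$, called *gaps*, of total length at most $t/2$.

**Proposition 5.** (a) *In Proposition 3, suppose that $t_k=|\tilde z^k-z^k|$ and that all the maps $h(w',\cdot)$ have connected fibers. Then, for some $L$, infinitely many of the pairs $z^k,\tilde z^k$ have $L$-bridges.*

(b) *Let $t=|z-\tilde z|$. Suppose that any two points of $S(z,\tilde z)$ which are at most $t$ apart, and within $(2L+1)t$ of $z$, have an $L$-bridge. Then $z$ and $\tilde z$ are joined in $S(z,\tilde z)$ by a path of length at most $2Lt$.*

**Proof.** (a) We may assume that $\tilde w^k=O_k^T(\tilde z^k-z^k)/t_k$ converges to some $\tilde w$. Put $b_k=g_k(\tilde w^k)$ and $b=G(\tilde w)$, so that $b_k\to b$. Let
$$S_k=g_k^{-1}[0,b_k],\qquad S=G^{-1}[0,b].$$
Thus $S_k$ is the rescaled copy of $S(z^k,\tilde z^k)$.

By (2.2), applied to the maps $h(w',\cdot)$, the map $G$ is open and onto. Hence $G:S\to[0,b]$ is an open surjection with connected fibers, and $S$ is connected. By Proposition 4, the set $S^\circ$ of regular points of $G$ in $S$ is dense in $S$. Being semialgebraic, it has finitely many components. Consequently there are components $R_1,\dots,R_\nu$ of $S^\circ$ and points
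$$0=a_0,\ a_1,\dots,\ a_\nu=\tilde w,\qquad a_{j-1},a_j\in\operatorname{cl}R_j. \tag{3.1}$$

Consider any $a\in S^\circ$, with $G(a)=\lambda b$ and $0\le\lambda\le1$. Choose a linear map $\ell$ such that $(G,\ell)$ has invertible derivative at $a$. For large $k$, the maps $(g_k,\ell)$ are uniformly bi-Lipschitz on a fixed ball about $a$, and their images contain a fixed ball about $(G(a),\ell a)$. This has two consequences.

- The local inverse images $a^k$ of $(\lambda b_k,\ell a)$ belong to $S_k$ and converge to $a$.
- Any two points of $S_k$ in a fixed small neighborhood of $a$ are joined in $S_k$ by a path of bounded length, namely the local inverse image of a line segment.

Fix such a sequence $a^k$ for each $a\in S^\circ$. Call $a$ and $\hat a$ equivalent if $a^k$ and $\hat a^k$ can be joined in $S_k$, for all large $k$, by paths of bounded length. The equivalence classes are open in $S^\circ$, so each $R_j$ lies in one class.

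For each $j$ choose two points of $R_j$ within $1/(5\nu)$ of $a_{j-1}$ and $a_j$, and join their approximants in $S_k$. Connect these $\nu$ arcs to each other, to $0$, and to $\tilde w^k$ by line segments, in the order (3.1). The segments have total length at most $2/5+o(1)$. Scaling back gives the required bridges.

(b) Start with an $L$-bridge, replace every gap by an $L$-bridge between its endpoints, and repeat. All the arcs stay in $S(z,\tilde z)$, because the target segments only shrink. At the $j$th stage, the arcs have total length at most $2Lt$ and the gaps have total length at most $2^{-j}t$. So the hypothesis continues to apply. By the Arzelà–Ascoli theorem, a subsequence of these curves, parameterized at constant speed, converges to a path of length at most $2Lt$. It lies in the closed set $S(z,\tilde z)$. ∎

**Proposition 6.** *Let $X,X'\subset\mathbb R^N$ be closed sets at Hausdorff distance at most $\delta/4$. Suppose that, in each of them, points at most $\delta$ apart lie in the same component. Then*
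$$\Gamma\mapsto\Gamma'=\{z\in X':\operatorname{dist}(z,\Gamma)\le\delta/4\}$$
*is a bijection from the components of $X$ to those of $X'$.*

**Proof.** The sets $\Gamma'$ are nonempty, cover $X'$, and are at least $\delta/2$ apart. So they are open and closed in $X'$. Any two points of $\Gamma$ are linked by a chain in $\Gamma$ with steps at most $\delta/4$. Hence any two points of $\Gamma'$ are linked by a chain in $X'$ with steps at most $3\delta/4$, and they lie in one component. ∎

**Proof of Theorem 2.** Let $g:\mathbb R^N\to\mathbb R^d$ be a saddle map. The case $d=0$ is trivial. Let $d\ge1$, and assume the theorem for smaller targets.

If $Dg$ is nowhere the zero matrix, put $\Omega=\mathbb R^d$. Since $Dg$ is affine, $\|Dg\|$ is then bounded away from zero.

Otherwise, translations of source and target make $g$ homogeneous of degree two. The fiber over $0$ is a cone, hence connected, and we put $\Omega=\mathbb R^d\setminus\{0\}$. Both $g$ and $Dg$ are invariant under translation by the subspace $\{z:Dg(z)=0\}$. Working on its orthogonal complement, we get $\|Dg(z)\|\ge c'|g(z)|^{1/2}$ for some $c'>0$.

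In either case, each $b\in\Omega$ is the center of an open ball $B\subset\Omega$ such that $\|Dg\|$ is bounded away from zero on $g^{-1}(B)$. We claim that there are $L$ and $\delta>0$ such that any two points in a common fiber over $B$, at most $\delta$ apart, have an $L$-bridge. If not, choose such pairs at distance at most $1/k$ with no $k$-bridge. Proposition 3 gives a model with $r\ge1$, whose fibers are connected by induction. This contradicts Proposition 5(a).

By Proposition 5(b), points of a fiber over $B$ that are at most $\delta$ apart lie in the same component. Shrinking $B$ and using (2.2), we can apply Proposition 6 to $g^{-1}(b)$ and any other fiber over $B$. As $\Gamma$ ranges over the components of $g^{-1}(b)$, the sets
$$\{z\in g^{-1}(B):\operatorname{dist}(z,\Gamma)\le\delta/4\}$$
cover $g^{-1}(B)$ and are at least $\delta/2$ apart. They are therefore open, and each meets every fiber over $B$ in exactly one component.

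Let $\Pi$ be the quotient of $g^{-1}(\Omega)$ in which each component of each fiber is collapsed to a point. Since $g$ is open, we have shown that $\Pi\to\Omega$ is a covering map. It remains to see that it has one sheet.

If $\Omega=\mathbb R^d$, then $\Pi$ is connected and $\Omega$ is simply connected, so there is one sheet.

If $g$ is homogeneous and $d\ge2$, Proposition 4 shows that $g^{-1}(0)$ has codimension $d$. Its complement, and hence $\Pi$, is connected. A regular point of $g^{-1}(0)$ gives a continuous right inverse of $g$ on a small sphere about $0$, which extends to $\Omega$ by homogeneity. A connected covering with a section has one sheet.

Finally, let $g$ be homogeneous and $d=1$. By (2.1), its Hessian has an eigenvector $z$ with negative eigenvalue. Applying (2.1) at $z$, where $\ker Dg(z)=z^\perp$, we find a second negative eigenvalue. The same holds for $-g$. In suitable coordinates, apart from variables on which it does not depend, $g=|\xi|^2-|\eta|^2$ with $\xi$ and $\eta$ each of dimension at least two. All its level sets are connected. ∎

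## 4. Feasible paths and mountain pass values

**Theorem 3.** *Let (CQ) hold at $\bar x\in F(\bar u)$. There are a constant $C$ and neighborhoods $V$ of $\bar x$ and $U$ of $\bar u$ such that, for all $u,u'\in U$:*

(a) *any $x,\tilde x\in F(u)\cap V$ are joined in $F(u)$ by a path of length at most $C|x-\tilde x|$;*

(b) *$\operatorname{dist}(x,F(u'))\le C|u-u'|^{1/2}$ for every $x\in F(u)\cap V$.*

**Proof.** Take $g=\phi$. There is $L$ such that every pair in some neighborhood of $\bar z$ has an $L$-bridge. Otherwise there would be pairs converging to $\bar z$ with no $k$-bridge, contrary to Proposition 3, Theorem 2 and Proposition 5(a).

For small $V$, Proposition 5(b) joins $(x,0)$ to $(\tilde x,0)$ by a path of length at most $2L|x-\tilde x|$. Along it, each $\phi_i$ stays between $f_i(x)$ and $f_i(\tilde x)$. We have $f_i\le\phi_i$ for the active inequalities and $f_i=\phi_i$ for the equalities. So the projection of the path to $\mathbb R^n$ satisfies all the constraints indexed by $I$. The others hold by continuity when $U$ and $V$ are small. This proves (a).

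For (b), use Proposition 2 with $z=a=(x,0)$ and $b_i=f_i(x)+u_i-u_i'$, and project in the same way. ∎

For $x_0,x_1\in F(u)$, define the *mountain pass value*
$$\beta(u;x_0,x_1)=\inf_\gamma\ \max_{0\le\tau\le1} f_0(\gamma(\tau)),$$
where $\gamma$ ranges over the paths in $F(u)$ from $x_0$ to $x_1$. The value is $+\infty$ if there is no such path.

**Theorem 4.** *Suppose that $F(\bar u)\neq\emptyset$, that (CQ) holds at every point of $F(\bar u)$, and that $F(U_0)$ is bounded for some neighborhood $U_0$ of $\bar u$. There are $C,\delta>0$ and a neighborhood $U$ of $\bar u$ such that, for all $u,u'\in U$:*

(a) *$F(u)$ and $F(u')$ have the same finite number of components, and each component is path connected;*

(b) *every path in $F(u)$ is within uniform distance $C|u-u'|^{1/2}$ of a path in $F(u')$;*

(c) *if $x_0,x_1\in F(u)$, $x_0',x_1'\in F(u')$ and $\eta=|x_0-x_0'|+|x_1-x_1'|\le\delta$, then*
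$$\beta(u';x_0',x_1')\le\beta(u;x_0,x_1)+C\big(|u-u'|^{1/2}+\eta\big).$$

**Proof.** By boundedness, $F(u)$ lies in any prescribed neighborhood of $F(\bar u)$ when $u$ is close to $\bar u$. Cover $F(\bar u)$ by finitely many of the neighborhoods in Theorem 3 and take a Lebesgue number. We obtain $C_1,\delta_1$ and $U\subset U_0$ with two properties, for all $u,u'\in U$:

- Points of $F(u)$ at distance $t\le\delta_1$ are joined in $F(u)$ by a path of length at most $C_1t$.
- The Hausdorff distance between $F(u)$ and $F(u')$ is at most $\varepsilon=C_1|u-u'|^{1/2}$, and $\varepsilon\le\delta_1/4$.

Compactness and Proposition 6 give (a).

For (b) we may assume $\varepsilon>0$. Divide the path into finitely many arcs of diameter at most $\varepsilon$. Move each division point by at most $\varepsilon$ into $F(u')$, and join consecutive new points by paths of length at most $3C_1\varepsilon$. The new path stays within $(3C_1+2)\varepsilon$ of the old one.

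For (c), take $\delta=\delta_1/2$. Join the ends of the new path to $x_0'$ and $x_1'$ by paths of length at most $C_1(\varepsilon+\eta)$, and use that $f_0$ is Lipschitz on bounded sets. ∎

**Remark.** The exponent $1/2$ is sharp in Theorems 3(b) and 4(b), as the first example below shows. We have not determined whether it is sharp in Theorem 4(c).

## 5. Limits of the qualification

By Theorem 4(a), the number of components is constant along any path of parameters at each of which the hypotheses of Theorem 4 hold. There is no other restriction on how the homotopy type can change.

**Theorem 5.** (a) *For every connected finite simplicial complex $A$ there is a single $C^\infty$ inequality, in some $\mathbb R^n$, satisfying the hypotheses of Theorem 4 at every $u\in[-1,1]$, such that $F(u)$ is homotopy equivalent to $A$ for $0<u\le1$, is simply connected for $-1\le u\le0$, and is a ball for $u=-1$.*

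(b) *Let $A,A'$ be nonempty finite complexes with the same number of components. There are two $C^\infty$ inequalities and a path of parameters, satisfying the hypotheses of Theorem 4 throughout, whose initial and final feasible sets are homotopy equivalent to $A$ and $A'$.*

**Proof.** (a) Embed $A$ piecewise linearly in $\mathbb R^n$, with $n\ge2\dim A+6$. Let $W$ be a compact smooth regular neighborhood of $A$ in the interior of a closed ball $D$. Since $A$ has codimension at least three, general position shows that $\partial W$ is connected and that $H=D\setminus\operatorname{int}W$ is simply connected. So the pair $(H,\partial W)$ is 1-connected.

By Wall [14], a compact $n$-dimensional cobordism that is $j$-connected relative to one end, with $j\le n-4$, has a handle decomposition on that end with no handles of index at most $j$. Thus $H$ carries a Morse function $f_1$ whose critical points are interior and have index at least two. By rearrangement [11, Section 4], we may take $f_1:H\to[-1,1]$ with
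$$f_1^{-1}(-1)=\partial W,\qquad f_1^{-1}(1)=\partial D,$$
with all critical points of index two at level $0$ and all others above it. Extend $f_1$ smoothly to $\mathbb R^n$ so that it is less than $-1$ inside $W$, is greater than $1$ outside $D$, and tends to infinity.

For $0<u\le1$, the set $F(u)=\{f_1\le-u\}$ deformation retracts onto $W$. For $-1\le u\le0$, the ball $D$ is obtained from $F(u)$, up to homotopy, by attaching cells of dimension at least three. So $F(u)$ is simply connected.

For $|u|\le1$, a nonzero singular multiplier is positive and occurs only at a critical point in $H$. The Hessian there has at least two negative eigenvalues, while each $M\in\mathcal M$ has codimension at most one. Hence (CQ) holds.

(b) Carry out this construction for each component of $A$ in a separate ball, obtaining $f_1$. Do the same for $A'$ in the same balls, obtaining $f_2$. Let $u$ move along line segments from $(1,-1)$ to $(-1,-1)$ and then to $(-1,1)$. On the first leg $F(u)=\{f_1\le-u_1\}$, and on the second $F(u)=\{f_2\le-u_2\}$. Both constraints are active together only at $u=(-1,-1)$, on the boundaries of the balls. There both gradients are nonzero outward normals, so (1.1) forces $y=0$. ∎

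**Example.** In $\mathbb R^2$, take the inequalities $-|x|^2+u_1\le0$ and $|x|^2-4+u_2\le0$. Theorem 4 applies at $u=0$. For small $u_1>0$, the origin is at distance $u_1^{1/2}$ from $F(u_1,0)$. For small $|u_1|$, the unit circle bounds a disc in $F(u_1,0)$ exactly when $u_1\le0$. So the analogue of $\beta$ for discs spanning this circle jumps to $+\infty$, whatever the objective.

In $\mathbb R^3$, take the inequality with $f_1=\omega(x_3)-x_1^2-x_2^2$, where $\omega(t)=e^{-1/t^2}\sin(1/t)$ and $\omega(0)=0$. It satisfies (CQ) everywhere. The complement of $F(0)$ has bounded components in every neighborhood of the origin, and their boundaries are spheres that cannot be contracted in $F(0)$. Thus the local path connectedness in Theorem 3 cannot be strengthened to local contractibility.

We turn to the regularity of $p$ itself. The construction uses Whitney's idea [15] of a smooth map that takes many values on its critical set.

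**Theorem 6.** *Let $\pi:\mathbb R^m\to\mathbb R$ be Lipschitz and let $k\ge2$ be an integer. There is an inf-bounded program with $C^k$ data, $m$ equality constraints and $2m(k+3)$ variables, satisfying (CQ) at every feasible point for every $u$, such that $p=\pi$ on $[0,1]^m$.*

**Proof.** Let $N=2m(k+1)$, and let $\Theta\subset\mathbb R^N$ consist of the points
$$\theta=\sum_{j\ge1}3\cdot4^{-j}e_j,\qquad e_j\in\{0,1\}^N.$$
Since $2^N=(4^{k+1})^m$, each $e_j$ can be read as an $m$-tuple of digits in base $4^{k+1}$. This defines a surjection $\psi:\Theta\to[0,1]^m$. If two expansions first differ at place $j$, the points are at least $2\cdot4^{-j}$ apart. Hence
$$|\psi(\theta)-\psi(\theta')|\le C|\theta-\theta'|^{k+1},$$
and a bound of the same form holds for $\pi\circ\psi$.

By Whitney's extension theorem [13, Chapter VI], $\psi$ and $\pi\circ\psi$ extend to bounded maps $\Psi$ and $\rho_0$ on $\mathbb R^N$. Their $k$th derivatives are Lipschitz, and their derivatives of orders $1,\dots,k$ vanish on $\Theta$. Taylor's formula at a nearest point of $\Theta$ gives
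$$|\rho_0-\pi\circ\Psi|\le C'\operatorname{dist}(\cdot,\Theta)^{k+1}.$$
Let $\Delta$ be the regularized distance to $\Theta$ [13, Chapter VI]. For large $C''$, the function $\rho=\rho_0+C''\Delta^{k+1}$ is $C^k$, tends to infinity, and satisfies $\rho\ge\pi\circ\Psi$, with equality on $\Theta$.

Let $\Lambda>0$ be a Lipschitz constant of $\pi$. With $v_i,v_i'\in\mathbb R^2$, minimize
$$\rho(\theta)+\Lambda\sum_{i=1}^m\big(|v_i|^2+|v_i'|^2\big)\quad\text{subject to}\quad|v_i|^2-|v_i'|^2-\Psi_i(\theta)+u_i=0\quad(1\le i\le m).$$
The objective tends to infinity, so the program is inf-bounded. Moreover,
$$p(u)=\min_\theta\Big\{\rho(\theta)+\Lambda\sum_i|\Psi_i(\theta)-u_i|\Big\}\ge\pi(u),$$
with equality for $u\in\psi(\Theta)=[0,1]^m$.

Every subspace (1.2) contains a unit vector in each of the $2m$ planes of the variables $v_i,v_i'$. So does every $M\in\mathcal M$. If $y_i\ne0$, the Hessian in (CQ) is negative definite on one of the two planes with index $i$. Hence (CQ) holds. ∎

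Finally, connectedness really depends on (CQ). It does not follow from the Lipschitz continuity that (CQ) was designed to give.

**Example.** Let $x=(x_0,\dots,x_m)$ with $x_i\in\mathbb R^{n_i}$, and impose the equalities
$$|x_i|^2-|x_0|^2+u_i=0,\qquad i=1,\dots,m. \tag{5.1}$$
Given $x\in F(u)$, a point $a$ and a parameter $u'$, put $t=|u-u'|$. Choose each $x_i'$ in the direction of $a_i$, or in any direction if $a_i=0$, with
$$|x_0'|^2=|x_0|^2+t,\qquad |x_i'|^2=|x_i|^2+t+u_i-u_i'\quad(i\ge1).$$
Then $x'\in F(u')$ and $|x'-a|^2\le|x-a|^2+(2m+1)t$. If $\|\nabla^2f_0\|\le\lambda$ with $\lambda>0$, the choice $a=x-\nabla f_0(x)/\lambda$ gives
$$f_0(x')\le f_0(x)+\tfrac12\lambda(2m+1)t.$$
So $p$ is Lipschitz for every objective that is bounded below and has bounded Hessian, whatever the dimensions $n_i$.

If all $n_i=2$, then (CQ) holds, by the argument that ends the proof of Theorem 6. The multiplier $(1,\dots,1)$ has a Hessian with just two negative eigenvalues. If all $n_i=1$, then $F(0)$ is connected, but $F(u)$ has $2^m$ components when all $u_i<0$. These components approach the origin as $u\to0$, so the conclusion of Theorem 3(a) fails.

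The case $m=1$, $n_0=1$, $n_1=2$ is the cone in the illustration of [12]. Approaching the origin along the $x_0$-axis shows that the plane $\{x_0=0\}$ belongs to $\mathcal M$, and the Hessian of (5.1) is positive definite on that plane. Thus (CQ) does not hold in that illustration, although the estimate above confirms the Lipschitz behavior found there.
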